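# Linear Rank Lower Bounds for Symmetric Oracle-Polynomial Cutting-Plane Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pokutta and Schulz showed that every admissible cutting-plane procedure needs $\Omega(n/\log n)$ rounds on certain polytopes without integral points in the $n$-dimensional 0/1-cube. They conjectured a bound of $\Omega(n)$ for strongly admissible procedures. We prove the linear bound for every procedure that preserves inclusions, commutes with the symmetries of the cube, and has a membership test for its closure that makes polynomially many calls to a separation oracle. Nothing is assumed about the form of the cuts or the running time.

In place of the membership test, it suffices that $p$ inequalities certify the removal of a point and $q$ points certify its survival. If $pq=O(n^t)$ for a fixed integer $t\ge1$, the worst-case rank is at least $(1-o(1))n/(t+1)$, while lift-and-project on $t$ coordinates attains $\lceil n/t\rceil$. We obtain this by showing that all these procedures obey a rounding lemma similar to the one for matrix cuts. The lemma also gives linear rank bounds and integrality gaps for sparse parity systems of sufficiently large constant width.

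*Key words and phrases.* Integer programming, cutting planes, rank, lift-and-project, separation oracles, symmetry.

## 1 Introduction.

A cutting-plane procedure $M$ replaces a polytope $P\subseteq[0,1]^n$ by a tighter relaxation $M(P)$ of its integer hull $P_I$. The number of rounds needed to reach $P_I$ is the rank of $P$. For the classical procedures, polytopes with $P_I=\emptyset$ can have rank $n$. Pokutta and Schulz [2013] asked how much of this behavior follows from general principles. They defined admissible procedures by a list of axioms and proved that all of them have worst-case rank $\Omega(n/\log n)$. They also described a procedure of rank $O(n/\log n)$ on polytopes without integral points, and they conjectured that an additional axiom, substitution independence, raises the lower bound to $\Omega(n)$.

These axioms require that cuts be easy to verify, but they say nothing about finding cuts. A central feature of the operators of Lovász and Schrijver [1991] is that a separation oracle for $P$ yields a polynomial-time separation algorithm for the closure. Can any procedure with this feature converge in $o(n)$ rounds? We show that it cannot, provided that it preserves inclusions and is symmetric, meaning that it commutes with coordinate flips and permutations.

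Our results are stated in terms of certificates. Roughly, $M$ is $(p,q)$-certified if $x\notin M(P)$ is always explained by $p$ valid inequalities for $P$, and $x\in M(P)$ is always explained by $q$ points of $P$ (Definition 2.2). A membership test with polynomially many oracle calls, even a randomized one, gives polynomial $p$ and $q$. Let $M$ be symmetric and inclusion-preserving, with $pq=O(n^{t-\epsilon})$ for a fixed integer $t\ge 1$ and $0<\epsilon\le1$. We prove that, for large $n$, a half-integral point with at least $n^{1-\epsilon/(4t)}$ fractional coordinates lies in $M(P)$ as soon as $P$ contains all points obtained by rounding at most $t$ of them. The exponent is optimal: the statement fails for $pq=O(n^t)$.

Consequently, such a procedure has rank at least $(1-o(1))n/t$ on every integer-empty polytope on which some admissible procedure has rank $n$. It also has linear rank on certain systems of $O(n)$ inequalities, for which the counting argument of Pokutta and Schulz gives no growing bound. For parity constraints of width at least $t+5$, it leaves an integrality gap arbitrarily close to 2 after linearly many rounds. If it is also strongly admissible, it needs $\Omega(n)$ rounds on the subtour relaxation of the traveling salesman problem on $n$ nodes. Beyond the polynomial range, we show that the least value of $pq$ with which a symmetric, inclusion-preserving procedure can have worst-case rank at most $r$ is $r^{\Theta(n/r)}$, for $2\le r\le n/6$ and large $n$.

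Rounding lemmas have so far been proved for one procedure at a time. Chvátal et al. [1989] gave one for Gomory-Chvátal cuts, Cook and Dash [2001] and Goemans and Tunçel [2001] for matrix cuts, Cornuéjols and Li [2002] for split cuts, and Dash and Dubey [2021] for lattice cuts of fixed dimension. Buresh-Oppenheim et al. [2006] combined such lemmas with expansion to treat sparse systems, and we use their method in Section 6. Fleming et al. [2026] obtained linear depth bounds for semantic cutting planes with two premises per step. Faenza et al. [2025] showed that the standard linear hierarchies are equally strong at refuting sufficiently symmetric polytopes.

Lower bounds under a symmetry assumption go back to Yannakakis [1991]. For constraint satisfaction problems, symmetric linear and semidefinite formulations are known to be essentially no better than the corresponding hierarchies (Chan et al. [2016], Lee et al. [2014]; see also Fawzi et al. [2015]). Those arguments analyze a group acting on a lifted formulation, whereas our procedures need not come with any lifting. We start instead from a standard idea in query complexity: a positive and a negative certificate of an invariant function must conflict even after a random symmetry is applied to one of them (see, e.g., Sun et al. [2004]). The new step is to apply this idea along a chain of three convex bodies, which shrinks a face of the cube to an $\ell_1$-ball of constant radius.

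Section 2 introduces certified procedures, and Section 3 proves the rounding property. The rank bounds follow in Section 4, and Section 5 shows how sharp they are. Sections 6 and 7 treat sparse systems and the traveling salesman problem.

## 2 Certified Cutting-Plane Procedures.

We write $e$ for the all-ones vector. Let $F_d$ be the set of points in $\{0,\frac12,1\}^n$ with exactly $d$ coordinates equal to $\frac12$; all such points are called *half-integral*. For a face $F$ of the cube, $\ell_F(x)$ is the $\ell_1$-distance from $x$ to $F$, which is an affine function on the cube. A *symmetry* is a composition of coordinate permutations and flips $x_i\mapsto1-x_i$.

**Definition 2.1.** *A* procedure *maps each rational polytope $P\subseteq[0,1]^n$ to a rational polytope $M(P)$ and has the following properties:*

1. ***Validity:*** $P_I\subseteq M(P)\subseteq P$.
2. ***Preservation of inclusion:*** *$P\subseteq Q$ implies $M(P)\subseteq M(Q)$.*

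*It is* symmetric *if $M(gP)=gM(P)$ for every symmetry $g$.*

The $k$-th iterate is $M^{(k)}$, and $\operatorname{rk}_M(P)$ is the least $k$ with $M^{(k)}(P)=P_I$, or infinity if there is none. Our proofs apply unchanged to operators on compact convex subsets of the cube, such as $N_+$.

Pokutta and Schulz call a procedure *admissible* if it has four more properties:

3. $M(P\cap F)=M(P)\cap F$ for every face $F$ of the cube.
4. If $P$ misses a facet of the cube, then $M(P)$ lies in the opposite facet.
5. $M$ commutes with flips and duplications of coordinates.
6. Every inequality valid for $M(P)$ can be derived from polynomially many rows of a description of $P$.

It is *strongly admissible* if it also has the following property:

7. $M$ commutes with deleting coordinates that are fixed to 0 or 1.

Among our lower bounds, only Theorem 7.1 requires any of these properties of $M$. Symmetry follows from Property 5 if a duplicate may be inserted in any position. Indeed, for a permutation $\pi$, the polytope $\{(x,\pi x):x\in P\}$ then arises by duplications from both $P$ and $\pi P$.

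Oracle algorithms usually depend on the encoding length of the inequalities, so we single out a class with small coefficients. An inequality is *coarse* if it has the form $a(2x-e)\le\beta$ with $a\in\mathbb Z^n$, $\beta\in\mathbb Z$, $\|a\|_\infty\le2n^2$, and $|\beta|\le2n^3$. A polytope is *coarse* if it is cut out of the cube by any number of coarse inequalities. This class is closed under symmetries and intersections, and it contains all faces of the cube. There are $2^{O(n\log n)}$ coarse inequalities.

**Definition 2.2.** *Let $p,q\ge1$. A procedure $M$ is* $(p,q)$-certified *in dimension $n$ if there is a class $\mathcal P$ of rational polytopes in $[0,1]^n$, closed under symmetries and containing all coarse polytopes, such that the following holds for every $P\in\mathcal P$ and every half-integral $x$:*

1. ***Exclusion by few inequalities:*** *If $x\notin M(P)$, then $x\notin M(Q)$ for some $Q\in\mathcal P$ that contains $P$ and is cut out of the cube by at most $p$ inequalities.*
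2. ***Survival by few points:*** *If $x\in M(P)$, then there is a set $X\subseteq P$ with $|X|\le q$ such that $x\in M(Q)$ for every $Q\in\mathcal P$ containing $X$.*

In asymptotic statements, $p$ and $q$ are functions of the dimension. When $\mathcal P$ consists of all rational polytopes, the first condition follows from Property 6. The second is its counterpart for points. We now show that efficient separation implies both.

A *separation oracle* for a coarse polytope $P$ receives a point of the cube. It either confirms that the point is in $P$ or returns a violated coarse inequality that is valid for $P$. We say that $M$ has *oracle complexity* at most $T=T(n)\ge1$ if some randomized algorithm, given a half-integral $x$ and any such oracle, makes at most $T$ calls and decides whether $x\in M(P)$ with probability at least $2/3$. The procedure is *oracle-polynomial* if $T$ is a polynomial. This holds, in particular, if $M(P)$ can be separated in oracle-polynomial time in the sense of Grötschel et al. [1988].

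**Lemma 2.3.** *A procedure of oracle complexity at most $T$ is $(3T,\,O(T^2n\log n))$-certified.*

*Proof.* Let $\mathcal P$ be the class of coarse polytopes. Suppose first that $x\notin M(P)$. Among the subsystems of a coarse description of $P$, choose a minimal one, $\Sigma$, whose polytope $Q$ satisfies $x\notin M(Q)$. Run the algorithm on $Q$ with the oracle that returns the first violated member of $\Sigma$. Deleting a member of $\Sigma$ changes the correct answer, but it changes a run only if that member is returned during the run. Each member is therefore returned with probability at least $1/3$, and $|\Sigma|\le3T$.

Now suppose that $x\in M(P)$, and fix an oracle for $P$. Call a coarse polytope $Q$ *bad* if $x\notin M(Q)$. For bad $Q$ we have $x\notin M(P\cap Q)$, and $P\cap Q$ has an oracle that agrees with ours except on $P\setminus Q$. Hence a run on $P$ queries a point of $P\setminus Q$ with probability at least $1/3$.

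By the first part, every bad polytope is contained in a bad polytope given by at most $3T$ coarse inequalities, and there are $2^{O(Tn\log n)}$ of those. With positive probability, $O(Tn\log n)$ independent runs query a point of $P\setminus Q$ for each of them. Let $X$ be the set of points of $P$ queried in such a sequence of runs. No bad polytope contains $X$. □

We give two families of examples, with $\mathcal P$ the class of all rational polytopes.

**Matrix cuts and Sherali-Adams cuts.** Membership of $x$ in $N_0(P)$, $N(P)$, or $N_+(P)$ is witnessed by a matrix. The only conditions on this matrix that involve $P$ say that at most $2n$ points computed from it lie in $P$. Thus $q=2n$. For the level-$k$ operator of Sherali and Adams [1990], the same argument gives $q=O(n^k)$. In each case, an inequality of $P$ imposes a convex condition on polynomially many lifted variables. Helly's theorem then gives a polynomial $p$.

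**Consequences of short clauses.** For fixed $k$, let $Y$ be the set of points $y\in\{0,1\}^n$ such that $P$ meets every face of codimension at most $k$ through $y$. Put $W_k(P):=P\cap\operatorname{conv}Y$. This is a symmetric procedure. Survival of $x$ is certified by $x$ and one point from each of these faces that $P$ meets. Exclusion is certified by an inequality separating $x$ from $P$, or by one inequality $\ell_F\ge\eta>0$ for each of these faces that $P$ misses. Hence $p,q=O(n^k)$.

The procedure $W_k$ refutes the standard relaxation of every unsatisfiable $k$-CNF formula in one round. Certified procedures can therefore be far stronger than the usual hierarchies.

## 3 A Universal Rounding Property.

A *$t$-rounding* of a half-integral point $x$ is obtained by replacing at most $t$ of its fractional coordinates by arbitrary values in $\{0,1\}$. We say that $x$ is *$t$-protected* if $x\in M(P)$ for every $P$ that contains all $t$-roundings of $x$. This is a variant of the $t$-rounding property of Dash and Dubey [2021], who round all chosen coordinates in the same direction.

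Throughout this section, $M$ is symmetric and $(p,q)$-certified in dimension $n$, and
$$\tau:=\ln(2pq).$$
Fix $x\in F_d$ with $d\ge1$, and let $C$ be the face with center $x$. Rescaling the free coordinates by $s\mapsto2s-1$, we identify $C$ with $[-1,1]^d$ and $x$ with $0$. Let $U_1$ and $U_2$ be the unit balls of the $\ell_1$- and $\ell_2$-norms in $\mathbb R^d$, and write $h_G(b):=\max_{z\in G}b\cdot z$.

Let $g$ be a uniformly random signed permutation, so that $(gy)_i=\sigma_iy_{\pi(i)}$ with independent uniform signs $\sigma_i$ and an independent uniform permutation $\pi$. It extends to a symmetry of $[0,1]^n$ that fixes $x$.

The first lemma passes survival from one polytope to another, which need not contain the first.

**Lemma 3.1.** *Let $K\subseteq C$ be a coarse polytope with $0\in M(K)$. Let $G\subseteq\mathbb R^d$ be a nonempty compact convex set such that*
$$\Pr[\,b\cdot gy\ge h_G(b)\,]\le \exp(-\tau)\qquad\text{for all }y\in K\text{ and }b\ne0.$$
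*Then $0\in M(L)$ for every coarse polytope $L\supseteq C\cap G$.*

*Proof.* Suppose that $0\notin M(L)$. Let $Q\supseteq L$ certify this with at most $p$ inequalities, and let $X\subseteq K$ certify $0\in M(K)$ with at most $q$ points.

Consider one of the $p$ inequalities. The points of $C$ that violate it form a convex set disjoint from $G$. By the separation theorem, they lie in a half-space $\{z:b\cdot z\ge h_G(b)\}$ with $b\ne0$. Hence, for each $y\in X$, the point $gy$ violates the inequality with probability at most $\exp(-\tau)$.

Since $pq\exp(-\tau)=1/2$, some $g$ satisfies $gX\subseteq Q$. Then $X\subseteq g^{-1}Q\in\mathcal P$, so $0\in M(g^{-1}Q)$. Symmetry gives $0\in M(Q)$, a contradiction. □

To apply the lemma repeatedly, we approximate convex sets by coarse polytopes.

**Lemma 3.2.** *For every nonempty compact convex set $K\subseteq C$ there is a coarse polytope $\widehat K$ with $K\subseteq\widehat K\subseteq C\cap(K+\frac1nU_1)$.*

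*Proof.* Let $\widehat K$ consist of the points of $C$ that satisfy all coarse inequalities valid for $K$. If $y\in C\setminus(K+\frac1nU_1)$, there is a vector $b$ with $\|b\|_\infty=2n^2$ and $b\cdot y>h_K(b)+2n$. Round $b$ to a nearest integer vector $a$. Then $|(a-b)\cdot z|\le d/2$ on $C$, and so
$$\lceil h_K(a)\rceil<h_K(b)+\tfrac d2+1\le h_K(b)+2n-\tfrac d2<a\cdot y.$$
The inequality $a\cdot z\le\lceil h_K(a)\rceil$ is coarse, valid for $K$, and violated by $y$. □

We use Hoeffding's inequality in the form
$$\Pr\Big[\sum_i\sigma_ic_i\ge s\Big]\le\exp\Big(-\frac{s^2}{2R^2}\Big)\qquad\text{for }s,R>0\text{ and }\|c\|_2\le R. \tag{1}$$
It exploits only the signs. The next estimate, an inequality of the type of Bennett [1962], also exploits the permutation. It is the source of the factor $\log n$ that we gain.

**Lemma 3.3.** *Let $u,\delta,R>0$, let $y\in C$ with $\|y\|_2\le R$, and let $b\ne0$. Put $\Lambda:=2\delta^2d/(uR^2)$. Then*
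$$\Pr\big[\,b\cdot gy\ge u\|b\|_\infty+\delta\|b\|_2\,\big]\le\exp(u)\,\Lambda^{-u}.$$

*Proof.* We may assume that $\Lambda>1$ and $\|b\|_\infty=1$. Put
$$h:=u+\delta\|b\|_2,\qquad\lambda:=\frac uh\ln\Lambda,\qquad\gamma:=\frac{u^2\Lambda}{2h^2}.$$
The power series of $\cosh$ shows that $\cosh(s\mu)-1\le s^2(\cosh\mu-1)$ for $|s|\le1$. Take $\mu=\ln\Lambda$ and $s=ub_iy_j/h$. Since $\cosh\mu-1\le\Lambda/2$, we get $\cosh(\lambda b_iy_j)\le1+\gamma b_i^2y_j^2$. Averaging over the signs yields
$$\mathbb E\exp(\lambda\,b\cdot gy)\le\mathbb E_\pi\prod_i\big(1+\gamma b_i^2y_{\pi(i)}^2\big)=\sum_{S\subseteq[d]}\Big(\prod_{i\in S}\gamma b_i^2\Big)\,\mathbb E_\pi\prod_{i\in S}y_{\pi(i)}^2.$$
By Maclaurin's inequality, the average product of $k$ out of $d$ nonnegative numbers is at most the $k$-th power of their mean. The last expectation is therefore at most $(R^2/d)^{|S|}$. Using $h\ge\delta\|b\|_2$, we obtain
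$$\mathbb E\exp(\lambda\,b\cdot gy)\le\exp\Big(\frac{\gamma\|b\|_2^2R^2}{d}\Big)\le\exp\Big(\frac{u^2\Lambda R^2}{2\delta^2d}\Big)=\exp(u).$$
Markov's inequality bounds the probability by $\exp(u-\lambda h)=\exp(u)\Lambda^{-u}$. □

We can now prove the rounding property.

**Theorem 3.4.** *Let $M$ be symmetric and $(p,q)$-certified in dimension $n$, and let $\tau=\ln(2pq)$. Let $t$ be a positive integer, and suppose that some real $u$ with $\frac12\le u<t$ satisfies*
$$\left(\frac{(t-u)^2\,d}{90\,u\,\tau^2}\right)^{u}\ge2pq. \tag{2}$$
*Then every point of $F_d$ is $t$-protected.*

*Proof.* Put $\rho:=\sqrt{2\tau}$, $v:=(t-u)/2$, and $\delta:=v/\rho$. Since $\tau\ge\ln2$, we have $\rho\ge1$. The base in (2) is at least 1, so $4v^2d\ge90u\tau^2\ge4$, and hence $v\ge1/n$. We apply Lemma 3.1 three times.

*Step 1: From the face to a Euclidean ball.* By validity, $0\in M(C)$. Let $G_1:=\rho U_2$. For $y\in C$ and $b\ne0$, conditioning on $\pi$ and using (1) gives
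$$\Pr[\,b\cdot gy\ge\rho\|b\|_2\,]\le\exp(-\rho^2/2)=\exp(-\tau).$$
Thus $0\in M(K_1)$ for $K_1:=\widehat{C\cap G_1}$. By Lemma 3.2, $K_1\subseteq C\cap2\rho U_2$.

*Step 2: From the Euclidean ball to a thickened $\ell_1$-ball.* Let $G_2:=uU_1+\delta U_2$, so that $h_{G_2}(b)=u\|b\|_\infty+\delta\|b\|_2$. For $y\in K_1$, apply Lemma 3.3 with $R=2\rho$. Here
$$\Lambda=\frac{v^2d}{2u\rho^4}=\frac{(t-u)^2d}{32u\tau^2}.$$
Since $32\exp(1)<90$, condition (2) gives $\exp(u)\Lambda^{-u}\le\exp(-\tau)$. Thus $0\in M(K_2)$ for $K_2:=\widehat{C\cap G_2}$. As $v\ge1/n$, we have $K_2\subseteq(u+v)U_1+\delta U_2$.

*Step 3: Removing the thickening.* Let $G_3:=tU_1$. Write $y\in K_2$ as $y'+y''$ with $\|y'\|_1\le u+v$ and $\|y''\|_2\le\delta$. Since $t=u+2v$, the event $b\cdot gy\ge t\|b\|_\infty$ implies $b\cdot gy''\ge v\|b\|_\infty$. By (1), the latter has probability at most $\exp(-v^2/(2\delta^2))=\exp(-\tau)$. The polytope $D:=C\cap tU_1$ is coarse, so $0\in M(D)$.

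The vertices of $D$ are $\{0,\pm1\}$-vectors with at most $t$ nonzero entries, that is, $t$-roundings of $x$. If $P$ contains all of them, then $x\in M(D)\subseteq M(P)$. □

Two choices of the parameters will be useful.

**Corollary 3.5.** *Let $M$ be symmetric and $(p,q)$-certified.*

1. *Let $pq=O(n^{t-\epsilon})$ for a fixed integer $t\ge1$ and fixed $0<\epsilon\le1$. For all large $n$, every point of $F_d$ with $d\ge n^{1-\epsilon/(4t)}$ is $t$-protected.*
2. *If $\xi:=n/(2\tau)\ge10^6$, then every point of $F_d$ with $d\ge n/2$ is $t$-protected for $t=\lceil4\tau/\ln\xi\rceil$.*

*Proof.* For the first part take $u=t-\epsilon/2$. Then $d^u\ge n^{t-3\epsilon/4}$ and $\tau=O(\log n)$, so (2) holds for large $n$.

For the second part take $u=t/2$. The base in (2) is $td/(180\tau^2)\ge\xi/(45\ln\xi)\ge\sqrt\xi$, and $\xi^{t/4}\ge\exp(\tau)$. □

## 4 The Lower Bound.

Pokutta and Schulz [2013, Theorem 6.5] proved a bound of $\Omega(n/\log n)$ for integer-empty polytopes that meet every face of some fixed dimension. Their main example is
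$$B_n:=\Big\{x\in[0,1]^n:\sum_{i\in S}x_i+\sum_{i\notin S}(1-x_i)\ge1\ \text{ for all }S\subseteq[n]\Big\},$$
which has no integral points and contains $F_d$ for all $d\ge2$. We begin with two simple observations.

**Lemma 4.1.** *If a polytope $P\subseteq[0,1]^n$ meets every $k$-dimensional face, then $F_d\subseteq P$ whenever $2k\le d\le n$.*

*Proof.* Identify the cube with $[-1,1]^n$, and let $z\in F_d$. It suffices to show that $a\cdot z\le h_P(a)$ for every $a$. The hypothesis is invariant under symmetries, so assume $a_1\ge\dots\ge a_n\ge0$. Choose $y\in P$ whose first $n-k$ coordinates equal 1. Since $z$ has at most $n-2k$ nonzero coordinates,
$$a\cdot y\ge\sum_{i\le n-k}a_i-\sum_{i>n-k}a_i\ge\sum_{i\le n-2k}a_i\ge a\cdot z.\qquad□$$

**Lemma 4.2.** *Suppose that for every $d\ge j$, the points of $F_d$ lie in $P$ and are $t$-protected. Then $\frac12e\in M^{(s)}(P)$ for all integers $0\le s\le(n-j)/t$.*

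*Proof.* A $t$-rounding loses at most $t$ fractional coordinates. By induction on $s$, we have $F_d\subseteq M^{(s)}(P)$ for all $d\ge j+st$. □

Together with the first part of Corollary 3.5, these lemmas give the main bound.

**Theorem 4.3.** *Let $M$ be symmetric and $(p,q)$-certified with $pq=O(n^{t-\epsilon})$, for a fixed integer $t\ge1$ and fixed $0<\epsilon\le1$. Let $n$ be sufficiently large, and let $k\le n/2$. If $P\subseteq[0,1]^n$ has no integral points and meets every $k$-dimensional face, then*
$$\operatorname{rk}_M(P)>\frac{n-\max\{2k,\lceil n^{1-\epsilon/(4t)}\rceil\}}{t}.$$
*In particular, $\operatorname{rk}_M(B_n)\ge(1-o(1))\,n/t$.*

**Corollary 4.4.** *Every symmetric oracle-polynomial procedure $M$ satisfies $\operatorname{rk}_M(B_n)=\Omega(n)$. The same bound holds for every $P$ with $P_I=\emptyset$ that has rank $n$ for some admissible procedure.*

*Proof.* By Lemma 2.3, $pq$ is polynomial. By Pokutta and Schulz [2013, Theorem 4.3], an integer-empty polytope of rank $n$ for an admissible procedure meets every edge of the cube. Apply our Theorem 4.3 with $k=2$ and $k=1$, respectively. □

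We next allow certificates of any size.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. If $M$ is symmetric and $(p,q)$-certified in dimension $n$, and $\operatorname{rk}_M(B_n)\le r$ with $2\le r\le n/6$, then $2pq\ge r^{cn/r}$.*

*Proof.* We must show that $\tau\ge c(n/r)\ln r$. Let $\xi=n/(2\tau)$. If $\xi<\max\{10^6,\sqrt r\}$, this follows from $\ln r\le\sqrt r$.

Otherwise, let $t=\lceil4\tau/\ln\xi\rceil$. Corollary 3.5 and Lemma 4.2, with $j=\lceil n/2\rceil$, give $r>\lfloor n/2\rfloor/t\ge n/(3t)$. Hence $t>n/(3r)\ge2$, and
$$\frac{4\tau}{\ln\xi}>t-1\ge\frac t2>\frac n{6r}.$$
Since $\ln\xi\ge\frac12\ln r$, we get $\tau\ge n\ln r/(48r)$. □

By Lemma 2.3, a symmetric procedure with rank $O(n/\log n)$ on $B_n$ therefore has oracle complexity $n^{\Omega(\log n)}$. This applies to the procedure "+" of Pokutta and Schulz [2013, Section 7], and to every symmetric procedure that matches its rank.

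## 5 Near-Optimality of Lift-and-Project.

For $J\subseteq[n]$, let $\mathcal F_J$ be the set of the $2^{|J|}$ faces obtained by fixing the coordinates in $J$. Define
$$P_J:=\operatorname{conv}\bigcup_{F\in\mathcal F_J}(P\cap F),\qquad L_t(P):=\bigcap_{|J|\le t}P_J.$$
This is the lift-and-project operator of Balas et al. [1993], applied to $t$ coordinates at a time.

**Proposition 5.1.** *For $1\le t\le n$, the procedure $L_t$ is symmetric and $(2^t,2^t\binom nt)$-certified, and it has rank at most $\lceil n/t\rceil$ on every polytope. For fixed $t$ it is strongly admissible.*

*Proof.* Validity, preservation of inclusion, and symmetry are immediate. Let $\mathcal P$ consist of all rational polytopes. If $x\in L_t(P)$, then for each $J$ of size $t$, the point $x$ is a convex combination of at most one point from each $P\cap F$ with $F\in\mathcal F_J$. These points certify survival.

If $x\notin P_J$, choose a rational inequality $a\cdot y\le\beta$ valid for $P_J$ and violated by $x$. For each $F\in\mathcal F_J$, the inequality
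$$a\cdot y\le\beta+\lambda\ell_F(y) \tag{3}$$
holds at every vertex of $P$ when $\lambda$ is large. These inequalities define a polytope $Q\supseteq P$ with $x\notin Q_J$.

Taking the convex hull of a subset of the cube commutes with intersecting with a face. This gives Property 3. It also gives the known identity $(P_J)_{J'}=P_{J\cup J'}$, and hence the rank bound.

Property 4 follows from $L_t(P)\subseteq P_{\{i\}}$. Properties 5 and 7 hold because a duplicate coordinate in $J$ can be replaced by its original, and a fixed coordinate can be dropped. Finally, by Helly's theorem, an inequality valid for $L_t(P)$ follows from at most $n+1$ inequalities, each valid for one $P_J$. On each $F\in\mathcal F_J$, such an inequality follows from at most $n+1$ rows of $P$. This proves Property 6. □

Thus, among symmetric procedures with $pq=O(n^t)$, the best worst-case rank lies between
$$(1-o(1))\,\frac n{t+1}\qquad\text{and}\qquad\Big\lceil\frac nt\Big\rceil.$$
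The choice $t=\lceil n/r\rceil$ gives rank at most $r$ with $pq\le(12r)^{2n/r}$. So Theorem 4.5 is tight up to the constant in the exponent.

For the rounding property itself, the exponent is exactly right.

**Proposition 5.2.** *For every fixed $t\ge1$ there is a symmetric procedure with $pq=O(n^t)$ for which $\frac12e$ is not $t$-protected in any dimension $n>t$.*

*Proof.* Let $Z(K):=\emptyset$ if some coordinate equals $\frac12$ throughout $K$, and let $Z(K):=K$ otherwise. For $n>t$ put
$$L_t^*(P):=\bigcap_{|J|=t}\operatorname{conv}\bigcup_{F\in\mathcal F_J}Z(P\cap F),$$
and put $L_t^*(P):=P$ for $n\le t$. This is a symmetric procedure.

We modify the certificates for $L_t$. For survival, add from each nonempty $Z(P\cap F)$ a point with no coordinate equal to $\frac12$. Such a point exists because a convex set covered by finitely many hyperplanes lies in one of them. For exclusion, separate $x$ from one of the convex hulls above and use (3) on each face where $Z(P\cap F)=P\cap F$. On each remaining face, lift the two inequalities expressing $y_i=\frac12$ in the same way. Both certificates at most double in size.

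The convex hull of the $t$-roundings of $\frac12e$ meets each face of codimension $t$ only in its center. So $L_t^*$ maps it to the empty set. □

Symmetry and both certificate conditions are needed in Theorem 4.3. Intersecting the sets $P_J$ over a fixed partition of $[n]$ into blocks of size about $\log_2n$ gives a nonsymmetric procedure with polynomial $p$ and $q$ and rank $O(n/\log n)$. The symmetric procedure $L_{\lceil\log_2n\rceil}$ has polynomial $p$ and rank $O(n/\log n)$. The symmetric procedure $P\mapsto P_I$ has $q=n+1$ and rank at most 1.

## 6 Implications for Sparse Systems and Integrality Gaps.

Let $\mathcal E$ be a system of equations $\sum_{i\in S_j}x_i\equiv b_j\pmod2$ for $j\in[m]$, in $n$ variables. Its *width* is $\max_j|S_j|$. Let $P(\mathcal E)\subseteq[0,1]^n$ be defined by the inequalities $\ell_F(x)\ge1$, for each $j$ and each $F\in\mathcal F_{S_j}$ that violates equation $j$. A half-integral point satisfies the inequalities for equation $j$ if it has at least two fractional coordinates in $S_j$, or if it has none and satisfies the equation.

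Replacing the right-hand sides for equation $j$ by a new variable $y_j$ gives a polytope $R(\mathcal E)\subseteq[0,1]^{n+m}$. Maximizing $\sum_jy_j$ over its integral points is the problem of satisfying as many equations as possible.

For $I\subseteq[m]$, let $S(I):=\bigcup_{j\in I}S_j$, and let $\partial I$ be the set of variables that occur in exactly one equation of $I$. The system is *$(r,c)$-expanding* if $|\partial I|\ge c|I|$ whenever $|I|\le r$. The next proof adapts the closure argument of Buresh-Oppenheim et al. [2006], in the form used by Dash and Dubey [2021].

**Theorem 6.1.** *Let $M$ and $t$ be as in Theorem 4.3, and fix $w$ and $\alpha>0$. Let $\mathcal E$ have width at most $w$ and $m=O(n)$ equations, and let it be $(\alpha n,t+2)$-expanding. Then, for some $k=\Omega(n)$,*
$$\tfrac12e\in M^{(k)}(P(\mathcal E))\qquad\text{and}\qquad(\tfrac12e,e)\in M^{(k)}(R(\mathcal E)).$$

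*Proof.* Let $n$ be large, $r:=\lfloor\alpha n\rfloor$, and $s:=\min\{r-1,\lfloor n/(2w+2)\rfloor\}$. A *state* is a pair $(V,I)$ with $V\subseteq[n]$, $I\subseteq[m]$, $|V|\le s$, and $|I|\le r$, such that:

(a) $|\partial I\setminus V|\le(t+1)|I|$;

(b) $|\partial J\setminus(V\cup S(I))|>(t+1)|J|$ for every nonempty $J\subseteq[m]\setminus I$ with $|I\cup J|\le r$.

A *point of the state* is a half-integral point that is integral exactly on $V\cup S(I)$ and satisfies the equations in $I$. By expansion, $(\emptyset,\emptyset)$ is a state, and $\frac12e$ is its point.

Expansion and (a) give $(t+2)|I|\le|V|+(t+1)|I|$, so $|I|\le|V|\le s$. A point of a state therefore has at most $(w+1)s\le n/2$ integral coordinates, and it is $t$-protected by Corollary 3.5. Since $|I|<r$, condition (b) applies to every single equation outside $I$. Hence the point lies in $P(\mathcal E)$.

We claim that it lies in $M^{(k)}(P(\mathcal E))$ whenever $|V|+kt\le s$. We have just proved this for $k=0$. Let $k\ge1$, and let $x'$ be a $t$-rounding of the point. Let $V'$ consist of $V$ and the rounded coordinates. Choose an inclusion-maximal, possibly empty, set $J\subseteq[m]\setminus I$ with
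$$|I\cup J|\le r\qquad\text{and}\qquad|\partial J\setminus(V'\cup S(I))|\le(t+1)|J|.$$
For disjoint sets of equations we have
$$\partial(I_1\cup I_2)\subseteq\partial I_1\cup(\partial I_2\setminus S(I_1)).$$
Applied to $I$ and $J$, this gives (a) for $(V',I\cup J)$. If a set $J'$ violated (b) for that pair, the same inclusion would allow us to replace $J$ by $J\cup J'$. Thus $(V',I\cup J)$ is a state.

Substitute the integral coordinates of $x'$ into the equations of $J$. This leaves a system in the variables $Y:=S(J)\setminus(V'\cup S(I))$. By (b) for $(V,I)$, the sum of any nonempty set $J_0\subseteq J$ of these equations contains at least $(t+1)|J_0|+1-t\ge2$ variables of $Y$. So the rows are independent over $\mathbb F_2$, and their span contains no unit vector. The system is therefore solvable, and each variable of $Y$ equals 1 in exactly half of its solutions.

It follows that $x'$ is an average of points of the state $(V',I\cup J)$. By induction and convexity, $x'\in M^{(k-1)}(P(\mathcal E))$. Protection now proves the claim, and we take $k=\lfloor s/t\rfloor$.

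For $R(\mathcal E)$, repeat the argument in the face $y=e$. Corollary 3.5 still applies, because the points have at least $n/2$ fractional coordinates and the ambient dimension is $O(n)$. □

**Corollary 6.2.** *Let $M$ and $t$ be as in Theorem 4.3. Fix $w\ge t+5$ and $0<\eta<\frac12$. For all large $n$ there is a system $\mathcal E$ of width $w$ such that:*

1. *$P(\mathcal E)$ has $O(n)$ inequalities, no integral points, and rank $\Omega(n)$.*
2. *After $\Omega(n)$ rounds of $M$, the integrality gap of $R(\mathcal E)$ is at least $2/(1+2\eta)$.*

*Proof.* Choose $m=\lceil\eta^{-2}\rceil n$ equations independently, each with a uniform $w$-element support and a uniform right-hand side. By Hoeffding's inequality, some assignment satisfies more than $(\frac12+\eta)m$ equations with probability at most $2^n\exp(-2\eta^2m)=o(1)$.

The expansion estimate is standard. Let $1\le i\le\alpha n$ with $\alpha$ small, and reveal the variables of $i$ given equations one at a time. Each repeats an earlier one with conditional probability at most $wi/(n-w)$. Hence some set $I$ of size $i$ has $|S(I)|<(w-\frac32)i$ with probability at most
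$$\binom mi2^{wi}\Big(\frac{wi}{n-w}\Big)^{3i/2}\le\big(\kappa\sqrt{i/n}\big)^i,$$
where $\kappa$ depends only on $w$ and $\eta$. For small $\alpha$, these bounds sum to $o(1)$.

So, with high probability, every $I$ with $|I|\le\alpha n$ satisfies
$$|\partial I|\ge2|S(I)|-w|I|\ge(w-3)|I|\ge(t+2)|I|.$$
Theorem 6.1 gives both statements, since $(\frac12e,e)$ has objective value $m$. □

Theorem 6.1 also covers Tseitin systems on bounded-degree graphs with edge expansion at least $t+2$. The width must depend on the procedure, because $W_w$ refutes every unsatisfiable system of width $w$ in one round.

## 7 The Traveling Salesman Polytope.

Let $H_n$ be the subtour elimination relaxation for the complete graph on $n$ nodes. Pokutta and Schulz [2013, Theorem 8.1] showed that it has rank $\Omega(n/\log n)$ for strongly admissible procedures. Under our additional assumptions the logarithm disappears.

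**Theorem 7.1.** *If $M$ is strongly admissible, symmetric, and $(p,q)$-certified for polynomials $p$ and $q$, then $\operatorname{rk}_M(H_n)=\Omega(n)$.*

*Proof.* Let $k=\lfloor n/8\rfloor$, and define $A_k\supseteq B_k$ by lowering the right-hand sides in the definition of $B_k$ to $\frac12$. Chvátal et al. [1989] (see also Cook and Dash [2001, Theorem 4.1]) give an injective map $f$ with $f(A_k)\subseteq H_n$ and $f(\frac12e)\notin(H_n)_I$. Each coordinate of $f(x)$ is of the form $0$, $1$, $x_i$, or $1-x_i$.

By symmetry and Properties 5 and 7, $M$ commutes with $f$. Corollary 3.5 and Lemma 4.2 give $\frac12e\in M^{(s)}(A_k)$ for some $s=\Omega(k)$. Therefore $f(\frac12e)\in M^{(s)}(f(A_k))\subseteq M^{(s)}(H_n)$. □

## 8 Conclusion.

Among symmetric, inclusion-preserving procedures, polynomial oracle complexity forces linear worst-case rank. Lift-and-project attains the optimal trade-off between rank and certificate size, up to a constant factor in the exponent. The underlying rounding property does not depend on linear or semidefinite lifting.

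Our theorem establishes the bound conjectured by Pokutta and Schulz only for symmetric procedures with polynomial certificates, and it makes no assertion about other strongly admissible procedures. We also do not claim that the Gomory-Chvátal, split, or Lasserre closures have such certificates.

Two questions remain. The first is where the best rank for $pq=O(n^t)$ lies between $n/(t+1)$ and $n/t$. The second is whether a similar rounding property holds at points that are not half-integral, where fewer symmetries are available.
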